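# A Short Proof of Optimality for Linear Time Tree Placement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a netlist in which the nodes of a tree may be moved to arbitrary points of the plane while all other nodes stay fixed. Each net costs the semi-perimeter of its bounding box, all nets have the same weight, and no net has more than one sink in the tree. Chatterjee, Wei, Mishchenko and Brayton showed that two passes of median computations find a placement of minimum cost in linear time. We give a short, self-contained proof of their theorem. It uses a basic property of medians, one lemma about a single node, and a telescoping sum. It needs no case analysis on the positions of nets and no assumption that coordinates are distinct. It also shows that the possible outputs of the algorithm are exactly the optimum placements.

## 1. INTRODUCTION

Let $N$ be a netlist whose nodes lie at points of the plane, and let $T$ be the part of $N$ that may be moved. A net is a node together with its fanouts. We want positions for the nodes of $T$ that minimize the sum, over all nets, of the semi-perimeter of the bounding box. Nodes are allowed to overlap.

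Chatterjee, Wei, Mishchenko and Brayton [4] proved that their DP algorithm solves this problem in linear time provided that

1. $T$ is a directed tree in which every leaf has an input, and
2. every fixed node has at most one fanout in $T$.

A node of $T$ may have any number of inputs and any number of fixed fanouts.

The algorithm is simple, but its proof in [4] is longer. After characterizing medians, it uses five lemmas to treat the three ways in which the fixed part of an output net can lie relative to a median. It then removes the nodes of the tree one at a time. End-points are taken to be distinct.

We prove the same theorem for the same algorithm, with any choice of points in its medians. The five lemmas are replaced by one observation. When a node is moved a distance $\delta$ to the nearest point of its median, its connections to everything but its parent become cheaper by at least $\delta$, and the extra cost of reaching the parent grows by at most $\delta$. This lets us write the total cost as a sum of one term per node, in which the minimum of each term does not depend on where the parent is. The algorithm attains all these minima at once.

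Section 2 proves the property of medians that we need. Section 3 states the problem, the algorithm and its run-time, and Section 4 discusses earlier work. The appendix contains the proof of optimality.

## 2. THE NODE PLACEMENT PROBLEM

### 2.1 The Problem

Rectangles are closed, bounded and axis-parallel, and they may be degenerate. A *segment* is a closed bounded interval of the line. Families of rectangles or segments are finite multisets, and their unions keep repeated members.

We write $[A,B,\dots]$ for the bounding box of the points and sets listed, and $\langle A,B,\dots\rangle$ for its semi-perimeter. On the line, these are the bounding segment and its length. Empty sets in the list are ignored.

Given a family $S$ of rectangles, the node placement problem asks for a point $x$ that minimizes

$$f_S(x)=\sum_{r\in S}\langle r,x\rangle .$$

An empty member of $S$ contributes $\langle x\rangle=0$. Since a semi-perimeter is a width plus a height, the two coordinates can be optimized separately.

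### 2.2 The Median Algorithm

On the line, let $d(x,s)$ be the distance from a point $x$ to a non-empty segment $s$. Then

$$\langle s,x\rangle=\langle s\rangle+d(x,s). \tag{1}$$

Suppose that $S$ has $k\ge 1$ non-empty segments. List their end-points, with repetitions, as $z_1\le\dots\le z_{2k}$. The *median* of $S$ is $\mathrm{med}(S)=[z_k,z_{k+1}]$. The median of a family of rectangles is the product of the medians of its two projections.

It is known that the median solves the node placement problem [3, 7]. We also need to know how fast the cost grows outside it.

**Theorem 1.** *Let $S$ be a family of segments, not all empty, and let $K=\mathrm{med}(S)$. Then $f_S$ has a constant value $\mu$ on $K$, and*

$$f_S(x)\ge \mu+d(x,K)\quad\text{for all }x.$$

*In particular, $K$ is the set of minimizers of $f_S$.*

PROOF. For $a\le b$ we have $2\langle [a,b],x\rangle=|x-a|+|x-b|+(b-a)$. So pairing the $2k$ end-points differently changes $f_S$ only by a constant. Pair them into the nested segments $s_j=[z_j,z_{2k+1-j}]$ for $j=1,\dots,k$. By (1), there is a constant $\mu$ such that

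$$f_S(x)=\mu+\sum_{j=1}^k d(x,s_j).$$

Every $s_j$ contains $K$, and $s_k=K$. Both claims follow. $\square$

## 3. THE TREE PLACEMENT PROBLEM

### 3.1 The Problem

Let $T$ be a tree directed towards its root $o$. Each node $n\ne o$ has a parent $n^+$, and $\mathrm{input}(n)$ is the set of nodes whose parent is $n$. As in [4], the fixed nodes are summarized by two maps.

- The family $\rho(n)$ has one non-empty rectangle for each net that is driven by a fixed node and enters $n$. This rectangle is the bounding box of the fixed nodes of the net. If $n$ is a leaf, then $\rho(n)$ has at least one member.
- The rectangle $\tau(n)$ is the bounding box of the fixed fanouts of $n$. It may be empty.

By conditions 1 and 2, every net that touches $T$ is either the output net of a node of $T$ or belongs to exactly one $\rho(n)$. The other nets have constant cost. The task is therefore to find a placement $P$, assigning a point to each node of $T$, that minimizes

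$$W(P)=\sum_{n\in T}\Big(\sum_{r\in\rho(n)}\langle r,P(n)\rangle+\langle \tau(n),P(n),P(n^+)\rangle\Big),$$

where $P(n^+)$ is omitted for $n=o$.

### 3.2 Tree Placement Algorithm (DP)

Procedure 1 is the algorithm of [4], where our $K_n$ is called $\mathrm{rect}[n]$.

> **Procedure 1** DP$(T,\rho,\tau)$
>
> *Forward pass.* For each node $n$, after all its inputs, set
>
> $$R_n=\rho(n)\cup\{I_i : i\in\mathrm{input}(n)\},\qquad K_n=\mathrm{med}(R_n\cup\{\tau(n)\}),\qquad I_n=[\tau(n),K_n].$$
>
> *Backward pass.* Choose any $P(o)\in K_o$. For each node $n\neq o$, after its parent, choose any
>
> $$P(n)\in\mathrm{med}\big(R_n\cup\{[\tau(n),P(n^+)]\}\big).$$

Every $R_n$ has a non-empty member, so all the medians exist and the procedure always returns a placement. Corollary 1 in the appendix shows that this placement is optimum.

*Example* 1: On the line, let $T$ consist of a leaf $u$ and the root $o$, with

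$$\rho(u)=\{[0,1],[2,3],[4,5]\},\quad \tau(u)=[8,9],\quad \rho(o)=\{[0,1],[1,2]\},\quad \tau(o)=\emptyset .$$

The forward pass gives $K_u=[3,4]$, $I_u=[3,9]$ and $K_o=[1,2]$. If we choose $P(o)=2$, the backward pass lets $u$ go anywhere in $[2,3]$, and each choice costs 16. Thus the final position of a node need not lie in its forward median.

### 3.3 Asymptotic Run-time

The $j$-th smallest of $m$ numbers can be found in $O(m)$ time in the worst case [1], with comparisons at unit cost. For each coordinate, Procedure 1 computes at most two medians at node $n$. Each involves at most $|\rho(n)|+|\mathrm{input}(n)|+1$ segments and takes two selections. Since $\sum_n|\mathrm{input}(n)|=|T|-1$, the total time is $O\big(|T|+\sum_n|\rho(n)|\big)$. The maps $\rho$ and $\tau$ can be built in one scan of the nets that touch $T$.

## 4. RELATED WORK

The problem, the algorithm, its optimality and its run-time analysis are due to Chatterjee et al. [4]. Their proof is the only earlier one we know for nets of this generality. Our Lemma 1 plays the role of their Lemmas 1–5 and Theorem 2, and uses none of them. The median rule for a single node appears in Goto [7] and in Chatterjee and Brayton [3]. The nested pairing in Theorem 1 is the folklore proof that a median minimizes a sum of absolute deviations.

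When all nets have two pins, the one-dimensional problem is known in phylogenetics as Wagner parsimony. Interval methods for it were developed by Farris [5] and by Swofford and Maddison [12]. Hanazawa, Narushima and Minaka [8] used median intervals to handle arbitrary degrees and to describe all optimum solutions, and Narushima and Hanazawa [11] gave a linear time algorithm. Bolshoy and Kirzhner [2] also treat binary trees, by a case analysis.

For two-pin nets, the ideas of summarizing a sub-tree by an interval and of characterizing the optima by medians belong to this literature. Those results do not include a net that joins a node, its parent and a fixed rectangle. Such nets cause the case analysis in [4], and the direct treatment of them in Lemma 1 is our contribution.

Fischer and Paterson [6] place trees with weighted edges in $O(n\log n)$ time by storing the cost function of each sub-tree. Kolmogorov, Pock and Rolínek [10] pass such functions along a tree to minimize total variation. Subtracting a function from one term of an objective and adding it to a neighboring term, as we do in Theorem 2, is the standard reparameterization view of message passing [9, 13].

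## 5. CONCLUSIONS

The DP algorithm is optimum because the best cost of a sub-tree, seen from its parent, is a constant plus the cost of one ordinary net. We derived this by comparing two rates. The cost of a node grows at rate at least one outside its median, while an end of a bounding segment moves at rate at most one. This comparison uses the equality of the net weights, and the telescoping sum uses the tree structure. We make no claim about weighted nets or general DAGs.

## Appendix: Proof of Optimality

Until Corollary 1 we work on the line, so that $\rho$ and $\tau$ consist of segments. For a node $n\ne o$ at position $x$ with its parent at position $y$, let

$$h_n(x,y)=f_{R_n}(x)+\langle\tau(n),x,y\rangle .$$

**Lemma 1.** *For each $n\ne o$ there is a constant $c_n$ such that*

$$\min_x h_n(x,y)=c_n+\langle I_n,y\rangle\quad\text{for all }y.$$

PROOF. Write $t=\tau(n)$, $K=K_n$ and $f=f_{R_n\cup\{t\}}$. Applying (1) to the segment $[t,x]$ gives

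$$h_n(x,y)=f(x)+d(y,[t,x]).$$

Move $x$ to the nearest point of $K$, a distance $\delta=d(x,K)$. By Theorem 1, the first term falls by at least $\delta$. Each end of $[t,x]$ moves by at most $\delta$, so the second term rises by at most $\delta$. Hence it suffices to minimize over $x\in K$.

On $K$, the function $f$ has a constant value $\mu$. The segments $[t,x]$ with $x\in K$ have union $[t,K]=I_n$. So the minimum is $\mu+d(y,I_n)$, which equals $\mu-\langle I_n\rangle+\langle I_n,y\rangle$ by (1). $\square$

**Theorem 2.** *On the line, a placement minimizes $W$ if and only if it is a possible output of Procedure 1.*

PROOF. Let $f_o=f_{R_o\cup\{\tau(o)\}}$ and $c_o=\min f_o$. For every placement $P$,

$$W(P)=f_o(P(o))+\sum_{n\ne o}\Big(h_n(P(n),P(n^+))-\langle I_n,P(n^+)\rangle\Big). \tag{2}$$

Indeed, each $\langle I_n,P(n^+)\rangle$ is subtracted in the term of $n$ and added in the term of $n^+$, because $I_n$ is a member of $R_{n^+}$. What remains is the definition of $W$.

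By Lemma 1 and the definition of $c_o$, the term of each node $n$ in (2) is at least $c_n$. Thus $W(P)\ge\sum_n c_n$. Equality holds if and only if $P(o)$ minimizes $f_o$ and, for each $n\neq o$, the point $P(n)$ minimizes

$$x\mapsto h_n(x,P(n^+))=f_{R_n\cup\{[\tau(n),P(n^+)]\}}(x).$$

By Theorem 1, these conditions say that every $P(n)$ lies in the median from which the backward pass chooses it. So the lower bound is attained by the outputs of Procedure 1 and by no other placement. $\square$

**Corollary 1.** *For every tree placement problem $(T,\rho,\tau)$ in the plane, as defined in Section 3.1, the DP algorithm returns an optimum placement in time $O\big(|T|+\sum_n|\rho(n)|\big)$. Every optimum placement is one of its possible outputs.*

PROOF. The cost $W$ is the sum of its horizontal and vertical parts, and Procedure 1 acts on the two coordinates independently. Apply Theorem 2 to each coordinate. The run-time was bounded in Section 3.3. $\square$
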